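\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1:}\ }
\newcommand{\pf}{\par\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\begin{document}
\pagestyle{headings}

\title{Deterministic Uniform Linked List Contraction Is Impossible
on the EREW PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Linked List Contraction}
\institute{}
\maketitle

\begin{abstract}
The Main Theorem of Han's paper \emph{Uniform Linked Lists Contraction}
asserts that a deterministic EREW PRAM can contract a list of $n$ nodes by
pairing and pack the result into $n/d$ cells, for a constant $d>1$, as fast
as it can 3-color the list. We show that this assertion is false. For every
constant $d>1$ the task takes $\Omega(\log^{(5)}n)$ deterministic time, even
with concurrent reads and any number of processors, whereas $n$ processors
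3-color a list in $O(\log^*n)$ time. Here $\log^{(i)}$ is the $i$-fold
logarithm. We also give a short proof of a weaker, randomized statement:
with $p$ processors the packing can be done in $O(n/p+\log\log n)$ time with
high probability. Lists of $n$ nodes in all, with a known bound $l\ge4$ on
their lengths, can therefore be contracted in
$O(n/p+\log\log n\log\log l+\log l)$ time with high probability. The
deterministic time bounds that Han derives from his theorem are neither
proved nor refuted here.
\end{abstract}

\section{Introduction}

A linked list is contracted by merging neighboring nodes, many at a time,
until few nodes are left. Each pass removes a constant fraction of the
nodes, but it leaves the survivors scattered over the original array. The
direct way to make the next pass cheaper is to pack them into a smaller
array. This paper is about the cost of that packing.

Our machine is the PRAM, in which $p$ synchronous processors share a memory.
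The EREW version forbids simultaneous access to a cell. The CREW version
allows simultaneous reads and forbids simultaneous writes, so a lower bound
for it also holds for the EREW version.

Wyllie's pointer jumping \cite{Wyllie} ranks lists of total size $n$ and
maximum length $l$ in $O((n/p+1)\log l)$ time. Anderson and Miller \cite{AM}
obtained $O(n/p+\log n)$ deterministic EREW time. Choosing the nodes to be
merged in one pass is much faster. Lists can be 3-colored on the EREW PRAM
in $O(\log^*n)$ time with $n$ processors \cite{CV,GPS}, and in
$O(n/p+\log^{(i)}n)$ time for every fixed $i$ \cite{Han89}. Han \cite{Han20}
calls a contraction \emph{uniform} if, within the time for 3-coloring, it
also packs the survivors into an array smaller by a constant factor. His
Main Theorem says that deterministic uniform contraction is possible on the
EREW PRAM.

We do not give a simpler proof of that theorem, because the theorem is
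false. We prove that deterministic contraction by pairing, with packing into
$n/d$ cells for a constant $d>1$, needs $\Omega(\log^{(5)}n)$ time on the
CREW PRAM. This grows faster than $\log^*n$. The hard inputs are single
lists that fill the whole array. We also locate a faulty step in
\cite{Han20}, and we prove a randomized substitute with an additive
$\log\log n$ in its running time.

The lower bound draws on several known ideas. The game of Section~3.2 is
adapted from Marks \cite{Marks}. Its finite form, and the restriction of the
moves to a structure without short cycles (an ID graph), come from Brandt
et al.\ \cite{BCG}. The underlying obstruction is the one behind the lower
bound for sinkless orientation \cite{BFH}. A device similar to our count of
pointers across an edge is used for Borel matchings by Bernshteyn, Bowen and
Weilacher \cite[Proposition 5.36]{BBW}. The passage from a PRAM to decision
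trees follows Nisan \cite{Nisan} and Fich and Ramachandran \cite{FR}, with
the certificate argument of Blum and Impagliazzo \cite{BI}.

Two related kinds of results do not apply directly. In the lower bounds for
compaction \cite{Chaudhuri,MacKenzie} the input dictates which cells are
occupied, while a contraction algorithm chooses its own survivors.
G\"o\"os et al.\ \cite{GHLMS} eliminate distant probes for problems that are
invariant under relabeling and pass to connected components, while our
output array is a resource shared by the whole input. Section~3.1 handles
distant probes in another way. The randomized algorithm uses only standard
tools, and we claim no new technique there.

\section{Preliminary}

Logarithms are to base 2. The nodes are $1,\dots,n$, and node $x$ is stored
at address $x$ with pointers to its predecessor and successor. The head and
the tail may also be given. The rest of the initial memory does not depend
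on the input. In one step a processor reads a cell, changes its state, and
may write a cell. For the lower bound we put no limit on the number of
processors, the word size or the local computation, and the program may
depend on $n$.

A \emph{pairing pass} replaces disjoint runs of at most three consecutive
nodes by single nodes. A contracted node thus stands for a sublist of the
input. We let it carry the address of one input node of that sublist as its
\emph{name}, which costs a constant per merge or move. To \emph{pack} is to
put the contracted nodes into a designated array of $m\le n/d$ cells, at
most one to a cell. We call these cells \emph{slots}. The Main Theorem of
\cite{Han20}, as explained in Sections 1 and 2 of that paper, implies that
for some constant $d>1$ contraction and packing take $O(\log^*n)$ time with
$n$ processors.

\smallskip\noindent{\bf The faulty step.}
Section~3.2 of \cite{Han20} keeps the nodes in two rows and groups each row
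into pairs colored 0 and 1. It first arranges that the two nodes above any
bottom pair have the same color. It then applies the same moves to the
bottom row to get the symmetric condition, and it needs both conditions at
once. Consider bottom pairs in columns $(j_1,j_2)$ and $(j_3,j_4)$ and a top
pair in columns $(j_2,j_3)$. One of the moves contracts the first bottom
pair into column $j_2$ and carries the bottom node of column $j_3$ to column
$j_1$. A bottom pair then occupies columns $j_1$ and $j_4$. The top colors
agree in $j_1,j_2$, differ in $j_2,j_3$ and agree in $j_3,j_4$, so they
differ in $j_1,j_4$. The move has destroyed the first condition.

\smallskip
To rule out every repair we study an easier task. Put
$K=\lfloor\log^{(4)}n\rfloor$. An algorithm \emph{samples} a list if it
writes at most one address into each slot so that, of any $K$ consecutive
nodes of the list, at least one appears in a slot. If every contracted node
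stands for at most $K/2$ input nodes, then any $K$ consecutive input nodes
include a whole contracted node. In that case the names in a packed array
sample the list.

The plan is to turn a fast sampling algorithm into a local rule, and to run
that rule on many copies of the array joined as a tree. A game then forces
one copy to supply more than its $m$ slots. The tree is only a tool of the
proof. The algorithm itself is always run on ordinary lists of $n$ nodes.

\section{The Lower Bound}

Fix $d>1$ and put $\delta=(1-1/d)/4$, so that $m\le(1-4\delta)n$. Let $n$ be
sufficiently large in terms of $d$. Suppose, for a contradiction, that a
deterministic CREW algorithm samples every list of $n$ nodes in
$T\le\frac12\log^{(5)}n$ steps.

\subsection{Localization}

\noindent{\bf The inputs.}
Let $L=\lceil1/\delta\rceil$ and call the multiples of $L$ \emph{anchors}.
There are at most $\delta n$ of them. A \emph{group} is a set of $K$ nodes
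with no anchor, and a \emph{pattern} is a family of disjoint groups. The
\emph{parts} of a pattern are its groups and the singletons of all other
nodes. A pattern defines a single list: order the parts by their least
elements, and go through each part in increasing order. Every group of the
pattern is then a run of $K$ consecutive nodes.

A \emph{query} to a node returns the part containing it. Every anchor is a
part by itself, so the part before or after a given part is found with at
most $L$ queries. Hence each cell of the initial memory is determined by at
most $q_0=2L+1$ queries.

\stmt{Lemma 1} Let $q_{t+1}=7Kq_t^2$. After $t$ steps, each processor state
and each memory cell is computed from the pattern by a decision tree that
makes at most $q_t$ queries.

\pf We use induction on $t$. A processor's next state is found with $2q_t$
queries, by computing its present state and then the cell it reads.

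Fix a memory cell. A \emph{certificate} consists of a processor and the set
of parts seen in a run of its new tree that makes it write to this cell. It
has at most $2q_t$ parts and determines the value written. It \emph{holds}
for a pattern if all its parts are parts of that pattern. Two parts
\emph{clash} if they intersect and are unequal. Any two distinct
certificates contain clashing parts. Otherwise their groups together would
form a pattern for which both hold, and either one processor would have two
runs or two processors would write to the same cell.

Make up to $2q_t+1$ attempts of the following kind. Choose a certificate
that clashes with no part seen so far, query all the nodes in its parts, and
return its value if it holds. Suppose some certificate $\sigma$ holds. Then
$\sigma$ is always eligible. A failed attempt reveals a part of $\sigma$
that clashes with the chosen certificate and so had not been seen before.
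Thus at most $2q_t$ attempts fail. Consequently, if no certificate is
eligible or all attempts fail, nobody writes, and we compute the old
content. The number of queries is at most
$(2q_t+1)2Kq_t+q_t\le7Kq_t^2$. \done

We have $7Kq_T=(7Kq_0)^{2^T}$ and $2^T\le\sqrt{K+1}$. Therefore
$q=q_T+1$ satisfies $q=2^{o(K)}$. For a slot $j$ let $f_j$ be the tree that
computes its final content and, if that is the address of a node, queries
the node and \emph{points to} the part returned. Its depth is at most $q$.
Let $W_j$ be the set of nodes that $f_j$ queries on the empty pattern. From
now on we use only the following facts, which hold for every pattern $N$.

\begin{enumerate}
\item[(A)] Every group of $N$ is seen and pointed to by some $f_j$.
\item[(B)] If $f_j$ sees a group on $N$, then some group of $N$ meets $W_j$.
\item[(C)] Deleting from $N$ groups that $f_j$ does not see leaves its run
unchanged.
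\end{enumerate}

\noindent
Fact (A) is the sampling requirement. For (B), the run agrees with the run
on the empty pattern until the first group is returned. For (C), no answer
changes.

\medskip\noindent{\bf A graph without short cycles through groups.}
Put
\[
\beta=(\delta/2)^K,\qquad
\Delta=\Big\lceil\frac{4Kq}{\beta\delta}\Big\rceil,\qquad
S=\Big\lceil\frac{q(\Delta+1)^q}{\delta}\Big\rceil,\qquad
R=10\cdot5^S.
\]
Then $\Delta=2^{O(K)}$ and $\log S=2^{o(K)}=o(\log^{(3)}n)$. Hence
$S=o(\log\log n)$ and $R=(\log n)^{o(1)}$, and so
\begin{equation}\label{ball}
K(2\Delta)^{R+1}=n^{o(1)}\le\delta n/4 .
\end{equation}

Let $X$ be the set of nodes that are not anchors and lie in at most $\Delta$
of the sets $W_j$. The second condition excludes at most
$qm/\Delta\le\delta n$ nodes, so $|X|\ge(1-2\delta)n$. Let $H$ be the
bipartite graph on the slots and $X$ in which $j$ is joined to the nodes of
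$W_j\cap X$. Given a family $G$ of groups contained in $X$, form a graph
$\Gamma$ from $H$ by adding one vertex for each group of $G$, joined to the
$K$ nodes of that group.

\stmt{Lemma 2} The family $G$ can be chosen so that
\begin{enumerate}
\item[(a)] every node lies in at most $\Delta$ groups of $G$;
\item[(b)] no cycle of $\Gamma$ of length at most $R$ passes through a group
vertex;
\item[(c)] every $U\subseteq X$ with $|U|\ge\delta n$ contains a group of
$G$.
\end{enumerate}

\pf We add groups one at a time. Call a node \emph{full} if it already lies
in $\Delta$ groups. Call a group in $X$ \emph{admissible} if it has no full
node and its nodes are at pairwise distance greater than $R$ in the current
graph. Adding an admissible group preserves (a) and (b).

While fewer than $n/\beta$ groups have been added, at most
$Kn/(\beta\Delta)\le\delta n/4$ nodes are full. All degrees are at most
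$2\Delta$, so by (\ref{ball}) any $K$ balls of radius $R$ cover at most
$\delta n/4$ nodes. Draw $K$ nodes independently and uniformly from
$\{1,\dots,n\}$, and fix $U$ as in (c). At each draw at least $\delta n/2$
nodes of $U$ are neither full nor within distance $R$ of an earlier draw.
So with probability at least $\beta$ we get an admissible group inside $U$.

By averaging, some admissible group lies in at least a fraction $\beta$ of
the sets $U$ that still violate (c). Add that group. Since
$2^n(1-\beta)^{n/\beta}<1$, no violating set is left after at most
$\lceil n/\beta\rceil$ additions. \done

Fix such a $G$. A tree $f_j$ may see groups far from $j$ in $\Gamma$.
However, there is a range of distances at which most trees see nothing.

\stmt{Lemma 3} There are an integer $r$ with $5\le r\le R/10$ and a set
$Y\subseteq X$ with $|Y|\ge(1-3\delta)n$ such that the following holds. If
$W_j$ meets $Y$, then on no pattern $N\subseteq G$ does $f_j$ see a group
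$g$ with $r<\dist_\Gamma(j,g)\le5r$.

\pf On patterns contained in $G$ a query has at most $\Delta+1$ possible
answers. Over all these patterns $f_j$ therefore sees at most
$\Delta\sum_{t<q}(\Delta+1)^t<(\Delta+1)^q$ groups. Say that $j$
\emph{spoils} $s$ if the distance from $j$ to one of these groups lies in
$(5^s,5^{s+1}]$. These intervals are disjoint, so some
$s\in\{1,\dots,S\}$ is spoiled by at most $m(\Delta+1)^q/S\le\delta n/q$
slots. Take $r=5^s$, and obtain $Y$ from $X$ by deleting the sets $W_j$ of
those slots. \done

\noindent{\bf A tree of copies.}
We unfold $\Gamma$ into an infinite graph $\widetilde\Gamma$. Start with one
copy of $H$. Whenever a copy of a node $x$ is not yet joined to a copy of a
group $g\in G$ containing $x$, join it to a new copy of $g$. For each other
node $y\in g$, take a fresh copy of $H$ and join the new group vertex to the
copy of $y$ there. Continue breadth first. Let
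$\pi:\widetilde\Gamma\to\Gamma$ send every vertex to its original.

Shrinking each copy of $H$ to a point turns $\widetilde\Gamma$ into a tree
$\mathcal T$. The map $\pi$ takes the neighbors of any vertex bijectively to
the neighbors of its image, so paths of $\Gamma$ lift to
$\widetilde\Gamma$. The construction looks the same from every copy of $H$:
any copy is carried to any other by an automorphism that preserves $\pi$.
We claim that
\begin{equation}\label{iso}
\dist_{\widetilde\Gamma}(u,v)\le5r\quad\Longrightarrow\quad
\dist_\Gamma(\pi u,\pi v)=\dist_{\widetilde\Gamma}(u,v).
\end{equation}
Take a closest pair of distinct vertices with the same image. A shortest
path between them projects to a cycle of $\Gamma$. It passes through a group
vertex, because $\pi$ is injective on each copy of $H$. By Lemma 2(b) its
length exceeds $R$. Now let $u,v$ be within distance $5r$, and lift a
shortest path from $\pi u$ to $\pi v$, starting at $u$. The lift ends at a
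vertex with image $\pi v$ within distance $10r\le R$ of $v$. That vertex
must be $v$, which proves (\ref{iso}).

\medskip\noindent{\bf The local rule.}
Distances are now measured in $\widetilde\Gamma$ unless stated otherwise.
Call a group vertex $g$ \emph{allowed} if $\pi g\subseteq Y$. A
\emph{selection} is a set $M$ of allowed group vertices, no two of which
have a common neighbor. Consider the members of $M$ in a ball of radius $2r$.
They and their nodes are within distance $4r+2\le5r$ of each other. By
(\ref{iso}), $\pi$ therefore maps these members injectively onto a pattern.

For a slot $j$ of $\widetilde\Gamma$ let $M_j$ be the set of members of $M$
within distance $r$ of $j$. We draw a \emph{pointer} from $j$ to $g\in M_j$
if $f_{\pi j}$ points to $\pi g$ on the pattern $\pi(M_j)$. Each slot has at
most one pointer. By (B) and (\ref{iso}), a slot with a pointer is at
distance 2 from a member of $M$, so its copy of $H$ is joined to that
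member.

\stmt{Lemma 4} Every member $g$ of a selection $M$ receives a pointer.

\pf Let $N$ be the set of members of $M$ within distance $2r$ of $g$. By
(A), some tree $f_k$ points to $\pi g$ on $\pi(N)$. By (B), $W_k$ meets
$\pi h$ for some $h\in N$. In particular $W_k$ meets $Y$. Lift the path of
length 2 from $\pi h$ to $k$, starting at $h$, and let $j$ be its end.

All members of $N$ are within distance $4r+2\le5r$ of $j$. By (\ref{iso})
and Lemma 3, those whose images $f_k$ sees on $\pi(N)$ are within distance
$r$ of $j$, and so belong to $M_j$. One of them is $g$. Hence
$\dist(j,g)\le r$, which gives $M_j\subseteq N$. By (C), $f_k$ has the same
run on $\pi(M_j)$ as on $\pi(N)$. So $j$ points to $g$. \done

\subsection{Uniform Contraction Is Impossible}

Route every pointer along the path of $\mathcal T$ from the copy containing
its slot to its target. For $g\in M$ and a node $x$ adjacent to $g$, let
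$\varphi(x,g)$ be the number of pointers that cross the edge $xg$ towards
$g$, minus the number that cross it in the other direction. A pointer that
crosses this edge starts within distance $r$ of $g$. Thus $\varphi(x,g)$ is
an integer determined by the members of $M$ within distance $2r$ of $g$.

A pointer that passes through $g$ enters once and leaves once. By Lemma 4 at
least one pointer ends at $g$. Hence
\begin{equation}\label{group}
\sum_{x\text{ adjacent to }g}\varphi(x,g)\ \ge\ 1\qquad(g\in M).
\end{equation}

Say that $M$ is \emph{grown from} a copy $C$ of $H$ if every group vertex on
the path of $\mathcal T$ from $C$ to a member of $M$ also belongs to $M$.
In that case a branch at $C$ that begins with an unselected group contains
no member of $M$, and therefore no slot with a pointer. So pointers enter
and leave $C$ only through selected groups. Those that pass through $C$
cancel, none ends in $C$, and at most $m$ start there. Hence
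\begin{equation}\label{copy}
\sum_{\substack{x\in C,\ g\in M\\ x\text{ adjacent to }g}}\varphi(x,g)
\ \le\ m .
\end{equation}

\noindent{\bf The game.}
Let $g$ be an allowed group vertex and $x$ a node adjacent to it. The edge
$xg$ splits $\mathcal T$ into two sides. Alice owns the side of $x$ and Bob
owns the side of $g$. They build a selection, starting from $\{g\}$.

In round $t=1,2,\dots$ first Alice and then Bob moves. A player moves in all
the copies on his or her own side that are at distance $2t-1$ from $g$ in
$\mathcal T$ and are joined to a group already selected. In such a copy
exactly one node is adjacent to a selected group. For each other node of the
copy the player selects at most one allowed group adjacent to it. The new
groups lead to distinct copies not reached before, so the result is always a
selection. Bob wins if $\varphi(x,g)\ge1$ for the final selection. Alice
wins otherwise, that is, if $\varphi(x,g)\le0$.

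Groups selected in round $t$ are at distance at least $2t$ from $g$. The
winner is therefore decided after $r$ rounds, and by backward induction one
of the players has a winning strategy. By the symmetry of
$\widetilde\Gamma$, which player has it depends only on $\pi x$ and $\pi g$.

\stmt{Lemma 5} For every allowed $g$, Bob has a winning strategy on at least
one of the edges $xg$.

\pf Otherwise Alice has a winning strategy on each of the $K$ edges at $g$.
Let each of these strategies play in its own branch at $g$, and treat the
moves in the other $K-1$ branches as Bob's. This is well defined, since her
move in round $t$ depends only on earlier rounds. The resulting selection is
a win for Alice in all $K$ games. So every term in (\ref{group}) is at most
0, a contradiction. \done

Call $y\in Y$ \emph{heavy} if Bob has a winning strategy on some edge $xg$
with $g$ allowed and $\pi x=y$. By Lemma 5, every group of $G$ inside $Y$
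has a heavy node. By Lemma 2(c), fewer than $\delta n$ nodes of $Y$ are not
heavy. The number of heavy nodes is thus greater than $(1-4\delta)n\ge m$.

Fix a copy $C$. For every node $x$ of $C$ with $\pi x$ heavy, select an
adjacent allowed group $g_x$ such that Bob has a winning strategy on $xg_x$.
The groups $g_x$ begin different branches at $C$. Let all these strategies
play at once, each in its own branch. In the game on $xg_x$, Alice's first
move is the selection of the other groups $g_{x'}$. Her move in round $t+1$
consists of the moves made by the other strategies in round $t$. So each
strategy is given a legal move of Alice before it has to answer.

The resulting selection is grown from $C$, and $\varphi(x,g_x)\ge1$ for
every one of these nodes $x$. The sum in (\ref{copy}) is therefore greater
than $m$. This contradiction proves the following.

\stmt{Main Theorem} Fix $d>1$. For all sufficiently large $n$, no
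deterministic CREW PRAM algorithm, with any number of processors, samples
every list of $n$ nodes into at most $n/d$ slots within
$\frac12\log^{(5)}n$ steps. \done

Now take a deterministic algorithm that contracts by pairing and packs into
$n/d$ slots. If it ever makes more than $\frac12\log^{(5)}n$ pairing passes,
it takes at least that many steps. Otherwise a contracted node stands for at
most
\[
3^{\frac12\log^{(5)}n}\le(\log^{(4)}n)^{0.8}\le K/2
\]
input nodes. The names in the slots then sample the list, and the Main
Theorem applies. On the other hand, 3-coloring takes
$O(\log^*n)=o(\log^{(5)}n)$ time with $n$ processors.

\stmt{Corollary 1} For every constant $d>1$, contracting a list of $n$ nodes
by pairing and packing it into $n/d$ cells takes $\Omega(\log^{(5)}n)$
deterministic time in the worst case on the EREW and CREW PRAM. In
particular it cannot be done in the time for 3-coloring, and the Main
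Theorem of \cite{Han20} is false. \done

The failure is not confined to $p=n$. By \cite{Han89} with $i=6$, coloring
takes $o(\log^{(5)}n)$ time whenever $n/p=o(\log^{(5)}n)$.

\section{The Algorithm}

For $p\le n/\log n$ there is no difficulty, since a prefix sum over the
whole array packs deterministically in $O(n/p+\log n)$ time. With random
bits, prefix sums over short blocks are enough.

Let the lists lie in an array of size $n$, possibly with vacant cells. Lists
of one node are finished and are set aside. Fix a constant $a>0$ and put
$b=4\lceil2(a+1)\ln n\rceil$.

\medskip\noindent Algorithm {\bf Pack}
\begin{enumerate}
\item 3-color the lists. For each color in turn, match every unmatched node
of that color with its successor, if the successor exists and is unmatched.
This gives a maximal matching.
\item Merge each matched pair. Merge each unmatched node into the pair
before it, or into the pair after it if the node is a head.
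\item Put each contracted node into one of the two cells of its matched
pair, chosen by an independent fair coin.
\item Cut the array into blocks of $b$ cells, the last one possibly shorter,
and give each block $3b/4$ slots. Number the nodes in each block by a prefix
sum and move them to its slots. Each node leaves its new address in its old
cell, where its two neighbors read it in turn.
\end{enumerate}

After step 3 each cell is occupied with probability at most $1/2$. The load
of a block is thus a sum of at most $b$ independent 0-1 variables, one for
each pair that meets the block, and its mean is at most $b/2$. By
Hoeffding's inequality \cite{Hoeffding}, such a sum exceeds its mean by
$\lambda$ with probability at most $e^{-2\lambda^2/b}$. A block therefore
overflows with probability at most $e^{-b/8}\le n^{-a-1}$, and there are at
most $n$ blocks. The number of slots is at most $3(n+b)/4\le7n/8$ for large
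$n$. Apart from the coloring, the time is $O(n/p+\log b)$.

\stmt{Theorem 2} Fix $a>0$ and let $n$ be sufficiently large. Lists of at
least two nodes each, stored in an array of size $n$, can be contracted to
at most $n/2$ nodes and packed into at most $7n/8$ cells on a randomized
EREW PRAM. This takes one 3-coloring and $O(n/p+\log\log n)$ further time,
and it fails with probability at most $n^{-a}$. \done

Suppose a bound $l$ on the list lengths is known, with $4\le l\le n$. Apply
Theorem 2 until the array has size at most $n/\log l$, which takes
$O(\log\log l)$ rounds. Using \cite{Han89} with $i=2$, a round on an array
of size $n'$ costs $O(n'/p+\log\log n)$, and the sizes $n'$ decrease
geometrically. Each $n'$ is at least $n/\log n$, so a large enough $a$ makes
the total failure probability smaller than any given inverse power of $n$.
Pointer jumping finishes the remaining lists in $O(n/p+\log l)$ time.

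\stmt{Corollary 2} Lists stored in an array of size $n$, with a known bound
$l$ on their lengths, $4\le l\le n$, can be contracted on a randomized EREW
PRAM in $O(n/p+\log\log n\log\log l+\log l)$ time with high probability.
\done

This is the bound of \cite[Corollary 2]{Han20} for $i=2$, but it is
randomized where that one is deterministic.

\section{Conclusion}

On a deterministic exclusive-write PRAM with $n$ processors, contracting a
list by pairing and packing it into an array smaller by a constant factor is
strictly harder than 3-coloring it. We have not tried to optimize the lower
bound, and the true time lies between $\Omega(\log^{(5)}n)$ and $O(\log n)$.
Corollaries 1 and 2 of \cite{Han20} lose their proofs. They are not refuted,
because an algorithm may contract lists without ever packing them.

\end{document}
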